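# The Limits of Conflict-Based Search: Time Bisection and Lower Bounds for Local Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Based Search (CBS) solves Multi-Agent Path Finding optimally by branching on single-agent constraints. For $k$ agents, $n$ vertices and optimal cost $C$, the published bounds on its search tree are exponential in $kC$. We ask how small the tree can be made by redesigning the splitting rule and the heuristic. We first give a variant that uses ordinary positive and negative constraints, spends polynomial time per node, and visits $n^{O(k\log C)}$ nodes. We then show that, for trees with binary splits, this exponent is optimal up to a constant factor in two regimes. The first is $k=\lfloor n^{\delta}\rfloor$ agents on general graphs, for small fixed $\delta>0$. Here the variant may use arbitrary single-agent constraints and reason exactly about any $k/150$ agents at a time. The second is three agents on a 4-connected grid with obstacles, for variants that reason about pairs and use sets of vertex and edge constraints. In both regimes every such variant is, in the worst case, superpolynomially slower than exhaustive search of the joint configuration space. The lower bounds are unconditional.

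## 1 Introduction

In *Multi-Agent Path Finding* (MAPF), agents $a_1,\dots,a_k$ share an undirected graph with $n$ vertices, and $a_i$ must travel from $s_i$ to $g_i$. In each time-step an agent waits or crosses an edge. Two agents *conflict* if they occupy one vertex simultaneously or exchange places along an edge. We seek conflict-free paths that minimize one of two objectives:

1. *Makespan*, the latest arrival time.
2. *Sum-of-Costs*, the total of the arrival times.

*Conflict-Based Search* (CBS) (Sharon et al. 2015) plans for each agent separately and resolves conflicts by branching. Much work has gone into shrinking its search tree. The techniques include conflict prioritization (Boyarski et al. 2015), heuristics (Felner et al. 2018; Li et al. 2019b), positive constraints (Li et al. 2019a), mutex propagation (Zhang et al. 2020) and symmetry reasoning (Li et al. 2021). Recent variants reason about groups larger than pairs (Shen et al. 2023; Yehoshua, Felner, and Stern 2026).

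The worst-case value of these techniques is poorly understood. For CBS with positive constraints and optimal makespan $C$, Gordon, Filmus, and Salzman (2021) proved a bound of $O((knC)^{kC})$ nodes and derived a sharper estimate of $O((en)^{kC})$. They asked which parameters govern the complexity of CBS, and suggested that other implementations, such as symmetry-breaking ones, might admit better bounds.

A natural target is $n^{O(k)}$, the cost of searching the joint configuration space. Conditional hardness results for disjoint paths (Slivkins 2010; Chitnis 2021) cannot tell us whether a variant of CBS reaches this target, since the problem itself is solvable in that time.

We study the question for a whole family of variants. Informally, a variant is *$r$-local* if its splits are binary and each split or pruning decision is justified by conflicts among at most $r$ agents. We obtain three results, all valid for both objectives.

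- **An upper bound.** A 2-local variant that bisects the time axis visits $n^{O(k\log C)}$ nodes (Thm. 1).
- **A lower bound for arbitrary constraints.** For $k_0\le k\le n^{\varepsilon}$, where $k_0$ and $\varepsilon$ are constants, every $(k/150)$-local variant needs $n^{\Omega(k\log k)}$ nodes on some instance. If two agents may be confined to prescribed subgraphs, the bound becomes $n^{\Omega(k\log n)}$ (Thm. 2).
- **A lower bound for three agents.** On grids with obstacles, every 2-local variant that uses sets of vertex and edge constraints needs $n^{\Omega(\log n)}$ nodes on some three-agent instance (Thm. 3).

The hard instances have $\log C=O(\log n)$. The bounds therefore meet at $n^{\Theta(k\log C)}$ when $k$ is a small power of $n$, and also for three agents under the restriction of Thm. 3. For ordinary MAPF with intermediate values of $k$, a gap remains.

## 2 Setting and Background

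We write $C\ge2$ for the optimal cost under the chosen objective. Logarithms are binary, and $[Q]=\{1,\dots,Q\}$.

### 2.1 CBS and its Local Variants

A node of the *constraint tree* (CT) holds a set of constraints and one path per agent that obeys them. A *negative* constraint forbids an agent a vertex or an edge at a given time, and a *positive* constraint requires it. A split creates children with further constraints, without losing any solution.

Our lower bounds use instances in which every $s_i$ is at the same distance $L$ from $g_i$. A path that arrives at time $L$ is *direct*. The instance is *blocked* if every tuple of direct paths has a conflict. Under either objective, an optimal solver must establish this before it can certify a costlier solution.

**Definition 1.** An *$r$-local refutation* of a blocked instance is a rooted tree with at most two children per node. Each node $N$ has a *box* $\Pi_1(N)\times\dots\times\Pi_k(N)$, where $\Pi_i(N)$ is any set of direct paths of $a_i$. It also has a *group* $R(N)$ of at most $r$ agents. We require that:

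1. The box of the root contains all tuples of direct paths.
2. Every tuple in the box of $N$ lies in the box of a child of $N$, or has a conflict between two agents of $R(N)$.

The refutation uses *location constraints* if each $\Pi_i(N)$ consists of the direct paths that obey some set of negative vertex and edge constraints.

Call a CBS variant *$r$-local* if it has the following properties on blocked instances:

- Each constraint restricts a single agent.
- Each split has at most two children, and loses only tuples that have a conflict inside one group of at most $r$ agents.
- A node is pruned, or first receives a lower bound above the cost of direct paths, only if some group of at most $r$ agents has no conflict-free direct paths under its constraints.

Cutting each branch of the CT at the first node that is pruned or receives such a bound gives the following.

**Observation 1.** On a blocked instance, the CT of an optimal $r$-local variant contains an $r$-local refutation.

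The definition does not limit tie-breaking, conflict selection or the computation spent on a node. It covers the usual pairwise techniques:

- Standard splitting and rectangle, corridor, target and mutex reasoning branch on mutually disjunctive constraints for two agents (Li et al. 2021), so they are 2-local.
- The conflict-graph and dependency-graph heuristics are zero when every pair has conflict-free direct paths, so they are 2-local too.
- A positive constraint amounts to forbidding all other locations at that time. The negative constraints that it implies for other agents can be added one agent at a time, through nodes with one child. This enlarges the tree by a factor of at most $k$.

On direct paths, all these techniques use location constraints. Merging agents into meta-agents of size at most $r/2$ is $r$-local.

### 2.2 Refutations and Communication

We use a standard balancing argument for tree-like proofs (Impagliazzo, Pitassi, and Urquhart 1994).

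**Lemma 1.** Fix a refutation with $s$ nodes. For any tuple of direct paths, at most $\log_{4/3}s$ adaptive queries of the form "is the tuple in the box of $N$?" suffice to find a group $R(N)$ that contains a conflict.

*Proof.* We maintain a connected part of the tree whose root's box contains the tuple. Suppose it has $s'\ge2$ nodes. Descend through larger subtrees until reaching the first one with at most $3s'/4$ nodes. This subtree has more than $s'/4$ nodes. Query its root. On "yes", keep only this subtree, and on "no", delete it. Eventually one node remains. Its box contains the tuple and the boxes of its children do not, so its group contains a conflict. ∎

Let $\mathcal S$ be a search problem on inputs $z\in\{0,1\}^E$. In its *lifted* version, Alice holds $x_e\in\{0,1\}^b$ and Bob holds $y_e\in\{0,1\}^b$ for every $e\in E$. They must solve $\mathcal S$ on the input $z_e=\langle x_e,y_e\rangle \bmod 2$. Lifting theorems originate with Raz and McKenzie (1999). We need the following one.

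**Lifting theorem** (Chattopadhyay et al. 2019, Thm. 1.2, for the inner product). There is a constant $c$ such that the following holds for every $\mathcal S$ and every $b\ge c\log|E|$. If every deterministic decision tree for $\mathcal S$ has depth at least $d$, then every deterministic protocol for the lifted problem communicates $\Omega(bd)$ bits.

### 2.3 From Acyclic Digraphs to MAPF

Call an acyclic digraph with distinct degree-one terminals $s_1,g_1,\dots,s_k,g_k$ *unlinkable* if each $g_i$ is reachable from $s_i$, but no $k$ such directed paths are vertex-disjoint.

**Lemma 2.** Let $D$ be unlinkable, with $M$ vertices and arcs in total. Some undirected subdivision of $D$ with $O(M^2)$ vertices is a solvable, blocked instance with $C\le k^2L$. Its direct paths are the directed $s_i$–$g_i$ paths of $D$, and two of them conflict exactly when they share a vertex. If $D$ is planar with maximum degree four, a subdivision with these properties is a 4-connected grid map with obstacles and $M^{O(1)}$ cells.

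*Proof.* Give the starts height $0$ and the goals height $M$. Give the other vertices distinct intermediate heights in topological order. Replace each arc by an undirected path whose length is the difference in height.

A direct path must gain height at every step. It therefore follows arcs forwards, and it visits each vertex at a time equal to that vertex's height. This proves the statements about direct paths. Since the terminals are leaves, the agents can also travel one at a time, at a cost of at most $k^2L$.

In the planar case, take a crossing-free drawing of $D$ along grid lines with area $O(M^2)$ (Valiant 1981), and scale it by an even factor $\kappa$. Every arc now has even length at most some even $\Lambda=O(M^2\kappa)$. Every arc also passes straight through a private square of side $\Omega(\kappa)$. A zigzag in this square can add any even length up to $\Omega(\kappa^2)$ without touching itself. With a sufficiently large $\kappa=O(M^3)$, we can therefore give each arc a length of $\Lambda$ times its height difference. Finally, block all unused cells. ∎

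## 3 An Upper Bound using Time Bisection

Once all agents are fixed at time $t$, the routing problems before and after $t$ are independent. This is the idea behind the theorem of Savitch (1970). A CT does not exploit the independence automatically: it may repeat the refutation of one half under every partial solution of the other. We prevent this by selecting conflicts close to the previous one, in the spirit of last-conflict reasoning (Lecoutre et al. 2009).

### 3.1 The Splitting Rule

An outer loop fixes a deadline for each agent. For makespan it tries a common deadline $0,1,2,\dots$. For Sum-of-Costs it tries deadline vectors in order of their sum, as in Sharon et al. (2013). The first success is optimal.

Fix the deadlines, and let $2^h$ be the least power of two that is at least as large as all of them. Paths are defined on $[0,2^h]$ and must stay at the goal from the deadline on. The root holds any such paths, and the iteration fails if there are none.

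The *dyadic intervals* are obtained by repeatedly halving $[0,2^h]$, and those of length one are *steps*. A step is *bad* if two agents swap during it or share a vertex at its end. An interval is *clean* if it contains no bad step. An agent is *pinned* at time $t$ if it has a positive constraint at $t$, or if $t\in\{0,2^h\}$.

The search is depth-first and treats a node as follows.

1. If no step is bad, return the paths.
2. Select a bad step that shares as short a dyadic interval as possible with the step selected at the previously visited node. At the root, select any bad step.
3. Find the longest dyadic interval $I$ of length at least two that contains this step and has an agent $a_i$ unpinned at its midpoint $t$. If there is none, discard the node.
4. Let $v$ be the position of $a_i$ at time $t$. The first child requires $a_i$ to be at $v$ at time $t$, and keeps all paths. The second child forbids this and replans $a_i$ strictly inside $I$. It is omitted if replanning fails.

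Note that the split may take place at a time when there is no conflict.

All agents are pinned at both ends of $I$, so replanning fails only if no path obeys the constraints. At a discarded node, all agents are pinned at both ends of a bad step. Hence no solution is lost. The variant is 2-local and uses location constraints.

### 3.2 A Recurrence for the Tree Size

Let $I$ be a dyadic interval. Suppose that node $N$ selects a step in $I$, and that all agents are pinned at the midpoints of all dyadic intervals strictly containing $I$. The *$I$-run* from $N$ is the maximal sequence of consecutively visited nodes, starting at $N$, that lie in the subtree of $N$ and are not clean on $I$.

By rule 2, every node of the run selects a step in $I$. The run therefore adds constraints and changes paths only strictly inside $I$. Let $T_j$ be the maximum length of a run on an interval of length $2^j$.

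**Lemma 3.** $T_0\le1$, and $T_j\le (3kCn^k)^j$ for $1\le j\le h$.

*Proof.* If $I$ is a step, then $N$ is discarded. Let $j\ge1$.

Consider the nodes of the run that are reached from $N$ by splits at the midpoint of $I$ alone. If two of them have the same configuration at the midpoint, they are joined by a chain of first children, so they differ in their number of pins. Thus at most $kn^k$ of them have an unpinned agent at the midpoint, and at most $n^k$ are fully pinned there. Every other node of the run descends from a fully pinned one.

Let $N'$ be one of these fully pinned nodes. Let $J$ be the half of $I$ that contains its selected step, and let $J'$ be the other half. The search begins with a $J$-run from $N'$. If this does not exhaust the subtree of $N'$, it reaches a descendant $N''$ that is clean on $J$.

If $N''$ is also clean on $J'$, the $I$-run ends. Otherwise a $J'$-run starts at $N''$. If it reaches a descendant of $N''$ that is clean on $J'$, then that node is still clean on $J$, and again the $I$-run ends.

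It remains to consider the case in which the $J'$-run exhausts the subtree of $N''$. We claim that no tuple obeying the constraints of $N'$ is then clean on $J'$. Suppose one is, and splice its part on $J'$ into the paths of $N''$. The result obeys the constraints of $N''$, because those added after $N'$ lie strictly inside $J$. It therefore obeys the constraints of some discarded node of the $J'$-run. These force a bad step in $J'$, a contradiction.

The unvisited part of the subtree of $N'$ hangs from second children along the branch from $N'$ to $N''$. There is at most one of these per pin added inside $J$, hence at most $k(2^{j-1}-1)$. By the claim, no node in their subtrees is clean on $J'$. So the selected step stays in $J'$, and each of these subtrees is a single $J'$-run.

The part of the $I$-run below $N'$ thus consists of at most $2+k(2^{j-1}-1)\le2kC$ shorter runs. We get
$$T_j\le kn^k+2kCn^k\,T_{j-1},$$
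and the lemma follows by induction. ∎

The outer loop makes at most $C+1$ iterations for makespan and at most $(C+1)^k$ for Sum-of-Costs. An optimal solution repeats no configuration, so $C\le kn^k$ and $3kCn^k=n^{O(k)}$. Since $h\le\lceil\log C\rceil$, we obtain:

**Theorem 1.** On every solvable instance and for either objective, the bisection variant finds an optimal solution after visiting $n^{O(k\log C)}$ CT nodes. Its time per node and its total memory are polynomial in $n$, $k$ and $C$.

For example, take the first warehouse benchmark of Gordon, Filmus, and Salzman (2021), with $n=9776$, $k=8$ and makespan $120$. Their estimate $(en)^{kC}$ is about $2^{14110}$, while Lemma 3 gives about $2^{830}$.

## 4 A Lower Bound using Communication Complexity

We now show that a local variant cannot avoid the cost of bisection. The classical result of this kind is that Savitch's recursion has optimal depth among monotone circuits for connectivity (Karchmer and Wigderson 1990; Grigni and Sipser 1995).

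Our setting raises two difficulties. First, Lemma 1 finds only a large group that contains a conflict, and does not locate the conflict. We deal with this in Sec. 4.1. Second, all agents move in the same graph, so two agents that can meet twice can also trade routes between the meetings. The construction in Sec. 4.2 prevents such trades.

### 4.1 A Parity Problem on a Long Expander

We use parity formulas (Tseitin 1968) on a long, narrow graph. Beame, Beck, and Impagliazzo (2012) used such formulas on long grids for time-space tradeoffs.

There is a constant $\gamma\in(0,1]$ such that for every large even $w$, some cubic graph $H$ on $w$ vertices has at least $\gamma|U|$ edges leaving every set $U$ with $|U|\le w/2$ (Bollobás 1988).

Let $\ell$ be a power of two. Form $\Gamma$ from $\ell$ copies of $H$, called *slices*, by joining corresponding vertices of consecutive slices. The $\ell$ copies of a vertex of $H$ form a *fibre*.

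Set $\chi(v)=1$ for one vertex of $\Gamma$ and $\chi(v)=0$ for the others. An assignment $z\in\{0,1\}^{E(\Gamma)}$ *violates* $v$ if $\sum_{e\ni v}z_e\not\equiv\chi(v)\pmod 2$. Summing over $v$ shows that some vertex is always violated. The problem $\mathcal S$ is to output at most $w/2$ fibres whose union contains a violated vertex.

**Lemma 4.** Every decision tree for $\mathcal S$ has depth $\Omega(w\log\ell)$.

*Proof.* Let $\theta$ be the largest even integer below $\gamma w/4$. Deleting at most $\theta$ edges from $H$ leaves a *giant* component with more than $3w/4$ vertices. Otherwise some union of components would have between $w/4$ and $w/2$ vertices, contradicting expansion.

An adversary deletes each queried edge from $\Gamma$. The *charge* of a component is the sum, modulo 2, of $\chi$ over its vertices and of the answers on the edges that leave it. The adversary also keeps a *window* of consecutive slices, initially all of them. Before each query, fewer than $\theta$ deleted edges lie inside the window.

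Even after a query, each slice of the window has a giant. Giants of consecutive slices share more than $w/2$ fibres, so an undeleted edge joins them. Hence all giants of the window lie in one component $K$. Giants only shrink, so $K$ only shrinks.

The adversary keeps $K$ as the only component of odd charge. If a query disconnects nothing, it answers arbitrarily. If a query breaks a component in two, it picks a part that does not contain the window's giants, and answers so that this part has even charge. The other part inherits the old charge.

When the window contains $\theta$ deleted edges, the adversary replaces it by a half that contains at most $\theta/2$. Each halving takes at least $\theta/2$ queries, so the strategy lasts for $(\theta/2)\log\ell$ queries.

In a connected graph, edge values can realize any vertex parities of even sum. So for each $v\in K$, some completion of the answers violates $v$ alone. Since $K$ meets more than $3w/4$ fibres, no output is yet correct. ∎

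### 4.2 The MAPF Instance

**Variables.** Let $Q=2^{5b}$. For each vertex $v$ of $\Gamma$, Alice owns a variable $X_v$ and Bob owns a variable $Y_v$. A value in $[Q]$ is read as a list of $b$-bit strings, one for each of the at most five edges at $v$. There are two kinds of *conditions*:

- For each edge $uv$, the variables $X_u$ and $X_v$ list the same string for it. The same holds for $Y_u$ and $Y_v$.
- For each vertex $v$, the inner products of corresponding strings of $X_v$ and $Y_v$ sum to $\chi(v)$ modulo 2.

No assignment satisfies all the conditions. Each condition involves two variables, and each variable occurs in at most six conditions.

**Tracks.** There are $m=4w$ *registers*, numbered $1,\dots,m$. A variable is stored in the register determined by its owner, its fibre and the parity of its slice.

Register $j$ consists of two *tracks*, numbered $j$ and $j^*=2m+1-j$. Each track $i$ has $Q$ *lanes* $(i,1),\dots,(i,Q)$ and one agent, its *carrier*. Lanes are ordered lexicographically. Write $\bar a=Q+1-a$. The value $a$ is represented by carriers on the lanes $(j,a)$ and $(j^*,\bar a)$.

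**Tests.** A *test* on a set of tracks is an array with $Q$ rows, numbered from top to bottom. It has one column for each lane of these tracks, in increasing order from left to right.

Each cell has a horizontal vertex and a vertical vertex. Arcs join the horizontal vertices of each row from left to right, and the vertical vertices of each column from top to bottom. Some cells are *bridges*. In every other cell, the two vertices are identified. An *entry gate* has an arc to the first horizontal vertex of each row, and the last horizontal vertex of each row has an arc to an *exit gate*.

Related arrays appear in Slivkins (2010) and Chitnis (2021). The use of gates resembles the reduction of Even, Itai, and Shamir (1976). We use three kinds of test.

| Test | Tracks | Bridges in row $\rho$ |
|---|---|---|
| Open$(j)$ | $j,\ j^*$ | $(j,\bar\rho)$ and $(j^*,\rho)$ |
| Close$(j)$ | $j,\ j^*$ | $(j,\rho)$ and $(j^*,\bar\rho)$ |
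| Check$(j,j')$, for a condition on registers $j<j'$ | $j,\ j',\ j^*$ | $(j,\rho)$, $(j^*,\bar\rho)$, and each $(j',a')$ such that $(\rho,a')$ satisfies the condition |

Note that $j<j'<j^*$ in a Check. Each test is owned by the owner of register $j$.

**Rounds.** A *round* is a sequence of tests that have one owner and use disjoint tracks. The exit gate of each test is the entry gate of the next. Every round has its own agent, its *guard*. The guard's start is attached to the first gate and its goal to the last.

For $t=1,\dots,\ell$ we schedule the following:

1. Open the variables of slice $t$.
2. Check all conditions whose latest variable lies in slice $t$.
3. Close the variables of slice $t-1$, if $t>1$.

At the end we close slice $\ell$. The conditions in step 2 can be greedily partitioned into 11 matchings. After separating the tests by owner, we need at most $26\ell$ rounds.

**Wiring.** Every lane has an entry vertex and an exit vertex in every round. If a test of the round uses the lane, these are joined through the vertical vertices of its column. Otherwise they are joined by an arc.

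The exit of a lane leads to the entry of the same lane in the next round. If that round opens the lane's register, the exit leads to the entries of all lanes of its track. A carrier's start leads, through one extra vertex, to all lanes of its track in the first round. Its goal is attached symmetrically after the last round.

The resulting digraph is acyclic and has size $O(w\ell Q^2)$. It has at most $8w+26\ell$ agents.

### 4.3 Analysis of the Instance

A left-to-right path and a top-to-bottom path through an array must share a cell. This gives:

**Observation 2.** If a guard and a carrier cross a test on vertex-disjoint paths, from gate to gate and from top to bottom respectively, then they pass through a common bridge.

**Claim 1.** The digraph is unlinkable.

*Proof.* Suppose that the agents have vertex-disjoint paths.

*Guards occupy all gates.* The tests of a round use disjoint tracks. So a path that leaves a test through the bottom of a column can continue only into later rounds, from which the goal of that round's guard is unreachable. Each guard therefore visits all gates of its round, and no carrier visits a gate.

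*Carriers keep their tracks.* Inside a test, a carrier can move only to larger lanes. Outside the tests it stays on its track. Its track number thus never decreases. Since it ends on its own track, it never leaves that track.

*Values do not change.* Consider a variable stored in register $j$. In its Open test, the guard meets the two carriers at bridges in rows $\rho_1$ and $\rho_2$. The guard moves only right and down, so $\rho_1\le\rho_2$. The lane numbers at these bridges sum to
$$\bar\rho_1+\rho_2\ge Q+1.$$
In the Close test, the corresponding rows satisfy $\rho_3\le\rho_4$, and the lane numbers sum to
$$\rho_3+\bar\rho_4\le Q+1.$$
Neither lane number can decrease between the two tests. Both are therefore constant, and they equal $a$ and $\bar a$ for some $a$. Assign this value $a$ to the variable.

*All conditions hold.* In Check$(j,j')$, let the two variables have values $a$ and $a'$. The guard meets carrier $j$ in row $a$, and it meets carrier $j^*$ in row $a$ as well. It stays in that row in between, so it also meets carrier $j'$ there. Hence $(a,a')$ satisfies the condition.

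We have found an assignment that satisfies all conditions, a contradiction. ∎

**Claim 2.** Let $b\ge c\log|E(\Gamma)|$. Every $(w/2)$-local refutation of the instance given by Lemma 2 has $2^{\Omega(bw\log\ell)}$ nodes.

*Proof.* We turn a refutation with $s$ nodes into a protocol for the lifted version of $\mathcal S$. Alice sets $X_v=(x_e)_{e\ni v}$ and Bob sets $Y_v=(y_e)_{e\ni v}$.

Each player routes the carriers and guards that it owns. Carriers follow the lanes that represent the current value, and change lanes just before an Open. If register $j$ holds $a$, the guard takes row $\bar a$ in Open$(j)$, and row $a$ in Close$(j)$ and Check$(j,j')$. No communication is needed for this.

These paths meet only in the Check of an unsatisfied condition, where the guard meets carrier $j'$. Such a condition is the parity condition of a violated vertex, and register $j'$ belongs to that vertex's fibre.

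Testing whether the tuple lies in a box takes one bit from each player. By Lemma 1, $O(\log s)$ bits find a group of at most $w/2$ agents that contains a conflict. The fibres of the carriers in this group solve $\mathcal S$. Lemma 4 and the lifting theorem give $\log s=\Omega(bw\log\ell)$. ∎

**Theorem 2.** There are constants $\varepsilon>0$ and $k_0$ such that the following hold whenever $k_0\le k\le n^{\varepsilon}$.

(a) There is a solvable, blocked MAPF instance with $k$ agents and at most $n$ vertices on which every $(k/150)$-local refutation has $n^{\Omega(k\log k)}$ nodes.

(b) If two of the agents may be confined to prescribed subgraphs, there is such an instance on which the bound is $n^{\Omega(k\log n)}$.

In both cases $\log C=O(\log n)$.

*Proof.* Let $w$ be the largest power of two with $34w\le k$, so that $w/2\ge k/150$. Let $b=\lfloor(\log n)/40\rfloor$.

For (a), take $\ell=w$. The construction then uses at most $34w$ agents.

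For (b), let $\ell$ be the largest power of two not exceeding $n^\varepsilon$, and use only one guard per owner. Link the last gate of each round to the first gate of that owner's next round. Confine the two guards to the horizontal arcs and the arcs incident to gates. The guards still occupy all gates, and the rest of the proofs of Claims 1 and 2 is unchanged.

In both cases, add agents on isolated arcs until there are $k$. The digraph has size $M=O(n^{2\varepsilon+1/4})$, and $|E(\Gamma)|\le3n^{2\varepsilon}$. For small $\varepsilon$ and large $k_0$, the graph of Lemma 2 has at most $n$ vertices and $b\ge c\log|E(\Gamma)|$. Claim 2 now gives both bounds, and Lemma 2 bounds $C$. ∎

## 5 A Lower Bound for Three Agents on a Grid

For fixed $k$, the bound of Thm. 2(a) is polynomial in $n$. We now show that pairwise reasoning with location constraints is superpolynomial already for three agents. The agents travel along a cylinder. Any two of them can pass each other by going around it, but the three cannot change their cyclic order.

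### 5.1 The Instance

Let $W=2^\lambda$, with $\lambda$ large. A *crossbar* has vertices $(\alpha,\beta)\in[W]^2$ and arcs
$$(\alpha,\beta)\to(\alpha,\beta+1),\qquad(\alpha,\beta)\to(\alpha-1,\beta).$$
Its *input* $\alpha$ is the vertex $(\alpha,1)$, and its *output* $\beta$ is the vertex $(1,\beta)$.

Let $\sigma$ be the cyclic shift of $[W]$ by $W/2$. Take $W+1$ crossbars, and join output $\beta$ of each to input $\sigma(\beta)$ of the next. Attach $s_1,s_2,s_3$ to inputs $1,2,3$ of the first crossbar. Attach $g_1,g_2,g_3$ to outputs $2,1,3$ of the last.

This digraph has maximum degree four. It can be drawn on a cylinder without crossings, so it is planar. Disjoint paths keep their order through a crossbar, and $\sigma$ preserves cyclic order. The digraph is therefore unlinkable, and Lemma 2 turns it into a grid map with $W^{O(1)}$ cells.

An *elbow path* crosses each crossbar by following its input row to its output column, and then following that column. Two elbow paths are disjoint within a crossbar if their inputs and their outputs are in the same strict order.

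We describe an elbow path by $x_0,\dots,x_{W+1}$, where $x_t$ is its output in crossbar $t$ and $\sigma(x_0)$ is its first input. The values $x_0$ and $x_{W+1}$ are determined by the agent.

**Observation 3.** For each arc, the event that an elbow path uses it has one of the following forms, for some $t$, $a$ and $u$:

1. $x_t=a$ and $x_{t+1}\ge u$, for row arcs and arcs leaving a start.
2. $x_t=a$ and $\sigma(x_{t-1})\ge u$, for all other arcs.

We say that the arc is *anchored* at value $a$ of position $t$.

### 5.2 An Adversary for Location Queries

A *location query* asks whether the path of a given agent uses an arc from a given set $F$.

**Lemma 5.** A decision tree of location queries that names a conflicting pair for every triple of direct paths has depth greater than $\lambda^2/1200$.

*Proof.* We describe an adversary that answers up to $\lambda^2/1200$ queries using elbow paths.

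*State.* The adversary keeps a window of consecutive positions, initially $\{1,\dots,W\}$. Outside the window, the three agents have fixed, distinct values. For $t$ in the window, each agent may take any value in a common set $S_t$, initially $[W]$. Every choice of such values agrees with all answers so far.

To *fix* a position at an end of the window, the adversary picks three distinct values from its set. It assigns them to the agents in the order that makes their paths disjoint in the crossbar between this position and its fixed neighbour. The position then leaves the window.

Each position in the window has a *load* $c_t$, initially $0$. Let $\Phi$ be the sum of $c_t^2$ over the window. After $q$ queries, the invariants are
$$|S_t|\ge W\,2^{-c_t-q/(2\lambda^2)},\qquad \Phi<\lambda^2/4. \tag{1}$$

*Answering a query.* For $t$ in the window, put
$$\delta_t=\frac{c_t}{\lambda}+\frac1{2\lambda^2},\qquad \phi_t=\frac{\delta_t}{12}.$$
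By (1), $\delta_t\le1$ and $\phi_t|S_t|\ge1$. Let $U_t$ consist of the $\lceil\phi_t|S_t|\rceil$ largest elements of $S_t$. Let $U_t'$ consist of equally many elements with the largest images under $\sigma$. Put $S_t^\circ=S_t\setminus(U_t\cup U_t')$. For $t$ outside the window, let all four sets be the singleton of the queried agent's value, and put $\phi_t=1$.

Call an arc of $F$ *live* if some path in $\prod_t S_t^\circ$ uses it. Let $A_t$ be the set of values of position $t$ at which live arcs of the first form are anchored. Define $A'_t$ likewise for the second form. The adversary applies the first case that holds.

- If $|A_t|\ge\phi_t|S_t|$ for some $t$, it answers "yes". It replaces $S_t$ by $A_t$ and $S_{t+1}$ by $U_{t+1}$. The threshold of a live arc is met by an element of $S^\circ_{t+1}$, and hence by all of $U_{t+1}$. So every remaining path uses $F$.
- If $|A'_t|\ge\phi_t|S_t|$ for some $t$, it answers "yes". Symmetrically, it replaces $S_t$ by $A'_t$ and $S_{t-1}$ by $U'_{t-1}$.
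- Otherwise it answers "no", and replaces every $S_t$ by $S_t^\circ\setminus(A_t\cup A'_t)$. No remaining path uses $F$.

None of the cases changes a value outside the window.

*Updating the loads.* A "no" removes at most a fraction $6\phi_t=\delta_t/2$ of each $S_t$. Since $1-\delta_t/2\ge2^{-\delta_t}$, multiplying every load by $1+1/\lambda$ preserves the first invariant. This raises $\Phi$ by at most $\lambda$.

A "yes" affects at most two positions, and each keeps at least a fraction $\phi_t$ of its set. We add $\log(1/\phi_t)$ to the load of each. Since $c_t\le12\lambda\phi_t$ and $\phi_t\ge1/(24\lambda^2)$, the square of this load grows by
$$2c_t\log(1/\phi_t)+\log^2(1/\phi_t)\le24\lambda+\log^2(24\lambda^2)\le25\lambda.$$

Thus a query raises $\Phi$ by at most $50\lambda$, to at most $\lambda^2/3$. In particular, every set in the window still has at least three elements.

If now $\Phi\ge\lambda^2/4$, the adversary keeps the half of the window that contributes less to $\Phi$. It fixes the other half from the outside inwards. Afterwards $\Phi\le\lambda^2/6$, which restores (1). Each halving therefore takes at least $\lambda/600$ queries.

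*The final state.* There are at most $\lambda/2$ halvings, so at least $2^{\lambda/2}$ positions remain. Fewer than $\lambda^2$ of them have a positive load. Choose a position $t$ of load zero. By (1), $|S_t|\ge W/\sqrt2$, so $S_t$ has at least two elements in each half of $[W]$. Fix all other positions from the outside inwards.

Now take any two agents. Their paths are disjoint provided that their values at $t$ have the order required by crossbar $t$, and the images of these values under $\sigma$ have the order required by crossbar $t+1$. If the two required orders agree, choose two values from the same half of $[W]$. Otherwise choose one from each half.

Hence, for every pair of agents, some triple that agrees with all the answers has no conflict in that pair. The decision tree cannot name a pair. ∎

On direct paths, forbidding vertices and edges at given times is the same as forbidding a set of arcs. Membership in a box is then decided by three location queries. By Lemmas 1 and 5, a 2-local refutation with $s$ nodes satisfies $3\log_{4/3}s>\lambda^2/1200$. Taking $\lambda=\Theta(\log n)$ gives:

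**Theorem 3.** For every large $n$, there is a solvable, blocked three-agent instance on a 4-connected grid map with obstacles and at most $n$ cells, on which every 2-local refutation with location constraints has $n^{\Omega(\log n)}$ nodes. The instance has $C=O(n)$.

## 6 Summary and Discussion

### 6.1 Summary

Time bisection reduces the exponent in the worst-case bound for CBS from $kC$ to $O(k\log C)$. Its analysis also applies, unchanged, to agents confined to subgraphs. The table lists our lower bounds, all for binary splits, and shows when they match this exponent up to a constant factor.

| Instances | Variants | Lower bound | Matches Thm. 1 |
|---|---|---|---|
| General graphs, $k_0\le k\le n^\varepsilon$ | $(k/150)$-local, any constraints | $n^{\Omega(k\log k)}$ | when $k=n^{\Omega(1)}$ |
| The same, with two confined agents | $(k/150)$-local, any constraints | $n^{\Omega(k\log n)}$ | throughout the range |
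| Grids with obstacles, $k=3$ | 2-local, location constraints | $n^{\Omega(\log n)}$ | yes |

In particular, no pairwise symmetry reasoning with location constraints makes CBS polynomial for three agents, although there are only $n^3$ joint configurations. These are worst-case statements, and we make no claim about the practical speed of the bisection variant.

### 6.2 CBS with Linear-Programming Bounds

One might also prune a node when its direct paths admit no fractional routing with unit vertex capacities. This test involves all the agents, yet Thm. 2 still holds with it when $k\ge\log n$.

By duality, such a node has vertex prices $\pi\ge0$ with
$$\sum_i\min_{p\in\Pi_i(N)}\pi(p)>\pi(V).$$
Suppose that the protocol of Claim 2 ends at this node, and let $\tau$ be the part of the sum that comes from Alice's agents. Each player's own paths are disjoint. So the vertices used by Alice have total price at least $\tau$, while those not used by Bob have total price below $\tau$.

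Weighted threshold functions have monotone circuits of fan-in two and depth $O(\log^2n)$ (Beimel and Weinreb 2006). By the correspondence of Karchmer and Wigderson (1990), $O(\log^2n)$ further bits find a vertex used by both players. This identifies a violated vertex of $\Gamma$. For $k\ge\log n$, the extra bits are negligible compared with $k\log k\log n$.

### 6.3 Future Improvements for CBS

To match joint-space search in the worst case, a variant has to leave our model. It could reuse what it has learned across branches, as Lazy CBS does (Gange, Harabor, and Stuckey 2019). It could also reason about a large fraction of the agents at once. Splits into many overlapping children are not covered either.

The main open case is ordinary MAPF with a fixed number of agents and arbitrary single-agent constraints. The construction in Sec. 4 spends a new guard on each round, which limits its length to $O(k)$ rounds. We do not know whether 2-local refutations of size $n^{f(k)}$ always exist, for some function $f$.
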